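# Optimal bounds on the density of scattering resonances behind a chaotic contact with time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chaotic grain with $M$ ideal channels, the density of scattering poles decays as $M/4\pi\eta^2$ at large width $\eta$. Kurilov and Ostrovsky argued that this tail is independent of geometry, and found corrections to it of opposite signs in the orthogonal and symplectic classes. We determine how far these statements extend. The lead is assumed ideal and joined to the $n$ ports of an arbitrary passive sample by a matrix from a circular ensemble. We prove that the mean density of poles is everywhere at most $n/(n+1)$ times the tail in the orthogonal class, and at most twice the tail in the symplectic class. Both constants are optimal. The tail itself is not universal among such samples: in every symmetry class we construct networks that realize any fraction $0<\alpha<1$ of the predicted number of broad resonances. We also obtain optimal Wegner estimates for complex symmetric and self-dual Gaussian matrices with an arbitrary mean.

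## I. Introduction

An open sample has metastable states, seen as poles $E_j-i\Gamma_j$ of its scattering matrix. Let $\rho(E,\eta)$ be the mean number of poles per unit area near $E-i\eta$. For a small chaotic grain this density was found in Ref. [1] in the unitary class and in Ref. [2] in the orthogonal class. Extended samples of unitary symmetry were treated in Ref. [3], and one-dimensional chains in Ref. [4]. For a review, see Ref. [5].

Kurilov and Ostrovsky [6] gave a sigma-model formula covering all three Wigner–Dyson classes. From the divergence of the Moldauer–Simonius mean width [7] at perfect coupling, they inferred the tail

$$\rho\simeq\frac{M}{4\pi\eta^2}\tag{1}$$

for $M$ ideal channels, regardless of symmetry and geometry. Their explicit results for grains approach Eq. (1) from below in the orthogonal class and from above in the symplectic class. This raises three questions. Can another geometry lift the orthogonal density above Eq. (1)? How large can the symplectic excess be? Must the tail be reached at all?

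We answer these questions for an ideal lead attached through a chaotic contact, with no assumption on the geometry behind the contact. The orthogonal density always stays below Eq. (1). The symplectic density can reach twice that value, and no more. The coefficient of the tail is set by the growth of the absorptance of the sample, and can be any fraction of the one in Eq. (1).

An upper bound on a mean spectral density is called a Wegner estimate [8]. For non-Hermitian matrices with independent entries, Erdős and Ji [9] proved one that is optimal up to a subpolynomial factor. For a unitary grain, the bound by Eq. (1) can be read off from the determinantal formulas for truncated unitary matrices [10,11]. With time-reversal symmetry the joint eigenvalue densities are much more complicated, even for Gaussian matrices [12]. The mean density is known for centered complex symmetric Gaussian matrices [13], but I know of no optimal bound in either class for an arbitrary sample or mean.

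Our proof does not use the joint density. It turns the sample into a weight $|f|^2$ with holomorphic $f$, and bounds the eigenvalue density uniformly in $f$. This formulation resembles the incompressibility estimates for Laughlin states [14]. The tool here is the harmonic analysis of Faraut and Korányi [15]. The unitary class is covered by the same argument and is kept for comparison.

Section II defines the model. Section III treats the tail. Section IV proves the inequality for holomorphic weights, and Sec. V applies it to resonances. Section VI summarizes the results. The Appendix contains the Ward identities needed in Sec. III.

## II. General formalism

### A. Statement of the problem

Let $\beta=1,2,4$ be the Dyson index and $\theta=\beta/2$. The Kramers degeneracy is $k=2$ for $\beta=4$ and $k=1$ otherwise. Time reversal acts as $X^R=X^T$ for $\beta=1$ and as $X^R=s^yX^Ts^y$ for $\beta=4$, where $s^y$ is the Pauli matrix in spin space.

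Let $V_n$ be the space of complex $kn\times kn$ matrices with $X=X^R$. The group $K_n=\mathrm U(kn)$ acts on it by $X\mapsto uXu^R$. For $\beta=2$ there is no constraint, and $K_n=\mathrm U(n)\times\mathrm U(n)$ acts by $X\mapsto uXv^T$. Every orbit contains a nonnegative diagonal matrix.

We write $\operatorname{tr}=k^{-1}\operatorname{Tr}$, and $\operatorname{Det}$ for the polynomial on $V_n$ with $\operatorname{Det}^k=\det$ and $\operatorname{Det}1=1$. The operator norm is $\|X\|$. The circular ensemble of rank $N$ is the unique $K_N$-invariant probability measure on the unitary elements of $V_N$.

A *sample* with $n$ ports is described by its reflection matrix $B(z)\in V_n$. We require only that $B$ be holomorphic in $z=E+i\eta$ for $\eta>0$, with $\|B(z)\|<1$. The lead has $M=km$ channels and no barrier. The *contact* is an energy-independent matrix $W$ from the circular ensemble of rank $N=m+n$. In terms of its lead (L) and sample (S) blocks, the scattering matrix is

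$$S(z)=W_{LL}+W_{LS}B(1-W_{SS}B)^{-1}W_{SL}.\tag{2}$$

Resonances are the zeros of $\det S$ at $\eta>0$, counted with multiplicity. For a finite lossless sample they are the mirror images of the poles. Angular brackets denote the average over $W$. The choice $B=e^{izt}1$ gives the truncated circular ensembles, the standard finite-size model of a grain.

### B. Generating function

Put $A=W_{SS}^\dagger$. The determinant of $W\operatorname{diag}(1,B)-\operatorname{diag}(0,1)$ can be evaluated by a Schur complement or by factoring out $W$. Comparing the two gives

$$\det S=\det W\,\frac{\det(B-A)}{\det(W_{SS}B-1)}.\tag{3}$$

The denominator has no zeros, so resonances solve $\operatorname{Det}[B(z)-A]=0$. As in Refs. [3,6], their mean density is

$$\rho=\frac1{4\pi}\nabla^2\Phi(B(z)),\qquad \Phi(B)=\langle\ln\det S^\dagger S\rangle ,\tag{4}$$

in the sense of distributions. Theorem 1 below shows that $\Phi$ is bounded for fixed $n$ and $M$.

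We call a sample *stationary* if $B$ is random, independent of $W$, and invariant in law under real shifts of $z$. Let $F(\eta)$ be the average of $\Phi$ over such a sample. The averaged density is $F''/4\pi$. Since $F$ is convex and bounded, $F'(\infty)=0$. The mean number of resonances per unit energy with width above $\eta$ is therefore

$$\mathcal N(\eta)=-F'(\eta)/4\pi .\tag{5}$$

Equation (1) corresponds to $\mathcal N=M/4\pi\eta$.

## III. Large-width tail

### A. General result

Define the number of lead channels plus the total absorptance of the sample,

$$\mathcal D=M+\operatorname{Tr}(1-B^\dagger B).\tag{6}$$

**Theorem 1.** *Fix $\beta$ and $M$. The quantity $\Phi(B)+M\ln\mathcal D$ is bounded uniformly in $n$ and $B$. As $\mathcal D\to\infty$, it converges uniformly to a constant that depends only on $\beta$ and $M$.*

The proof is in the Appendix. The Gaussian limit of $S$ behind it is familiar from the Ericson regime [16]. What we need in addition is control of the logarithm, uniformly in the number of nearly closed ports.

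For a unit vector $v$, apply the Schwarz–Pick lemma to $w^\dagger B(z)v$, with the unit vector $w$ parallel to $Bv$ at the point considered. This gives

$$\big|\partial_\eta|Bv|^2\big|\le(1-|Bv|^2)/\eta .$$

Summing over a basis, we find $\partial_\eta\ln\mathcal D\le1/\eta$. Theorem 1 and Eq. (5) now imply, for every stationary sample and all $\eta_1<\eta_2$,

$$\int_{\eta_1}^{\eta_2}\mathcal N(\eta)\,d\eta\le\frac M{4\pi}\ln\frac{\eta_2}{\eta_1}+C_M .\tag{7}$$

Thus the coefficient in Eq. (1) cannot be exceeded on logarithmic average in any class.

### B. Networks with a reduced tail

Fix $0<\alpha<1$ and attach to port $j$ a lossless line with return time $t_j=j^{-1/\alpha}$:

$$B(z)=\operatorname{diag}\big(e^{izt_j+i\varphi_j}\big)_{j=1}^n\otimes 1_k .\tag{8}$$

Independent uniform phases $\varphi_j$ make the sample stationary. The mean level spacing of this network, $2\pi/(k\sum_jt_j)$, has a positive limit as $n\to\infty$.

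**Theorem 2.** *For the sample (8), in each symmetry class and for fixed $M$,*

$$\mathcal N(\eta)=\big[\alpha+o(1)\big]\frac M{4\pi\eta}\qquad\text{as }\eta\to\infty,\ \ n/\eta^\alpha\to\infty .\tag{9}$$

*Proof.* We have $\mathcal D=M+k\sum_j(1-e^{-2\eta t_j})$. The summand is monotone and bounded, so comparison with an integral gives

$$\mathcal D=k(2\eta)^\alpha[\Gamma(1-\alpha)+o(1)].$$

By Theorem 1, $F(x\eta)-F(\eta)\to-\alpha M\ln x$ for every $x>0$. These functions of $x$ are convex, so their derivatives converge too. At $x=1$ this is Eq. (9). ∎

The same argument with $t_j=1/n$ and $n\gg\eta$ gives $\alpha=1$, the result for a grain.

The networks (8) lie outside the diffusive model of Ref. [6]. However, the absorptance of a long diffusive wire grows as $\sqrt\eta$ [17], so Theorem 1 suggests $\alpha=1/2$ there. We do not prove this, and refer to Ref. [3] for the sigma-model treatment of wires.

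## IV. Fourier analysis on the matrix ball

We now turn to pointwise bounds. Let $f$ be holomorphic near the closed unit ball of $V_n$, and let $\partial_X$ be the derivative in the direction $X\in V_n$. Define

$$Q(f,X)=\lim_{\varepsilon\downarrow0}\varepsilon\Big\langle|f(A)|^2\,|\operatorname{Det}A|^{2\varepsilon-2}\,|\partial_X\operatorname{Det}A|^2\Big\rangle .\tag{10}$$

For $X=1$, this is $\pi$ times the density of eigenvalues of $A$ at the origin under the weight $|f|^2$, with Kramers pairs counted once.

**Theorem 3.** *The limit (10) exists, and*

$$Q(f,X)\le\theta m\,\tau_\beta\,\|X\|^2\big\langle|f(A)|^2\big\rangle,\qquad \tau_1=\frac{2n}{n+1},\quad\tau_2=\tau_4=1 .\tag{11}$$

The proof occupies the rest of this Section.

### A. Expansion in polynomials

For a partition $\mu_1\ge\dots\ge\mu_n\ge\mu_{n+1}=0$, put

$$p_\mu=\prod_j\operatorname{Det}_j^{\,\mu_j-\mu_{j+1}},$$

where $\operatorname{Det}_j$ is the leading principal minor of rank $j$. Let $\mathcal P_\mu$ be the span of the $K_n$-translates of $p_\mu$. Let $\|f\|_G^2$ be the mean of $|f|^2$ under the normalized weight $e^{-\operatorname{tr}XX^\dagger}$. We use two known facts [15].

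(a) The space of polynomials on $V_n$ is the direct sum of the $\mathcal P_\mu$. These modules are irreducible and pairwise inequivalent, hence orthogonal for every invariant measure. The highest vector of $\mathcal P_\mu$ is $p_\mu$. Its signature is $2\mu$ for $\beta=1$, $\mu$ in each factor for $\beta=2$, and $(\mu_1,\mu_1,\dots,\mu_n,\mu_n)$ for $\beta=4$.

(b) For $f\in\mathcal P_\mu$ on $V_r$, the mean of $|f|^2$ over the circular ensemble of rank $r$ is $\|f\|_G^2/(\nu_r)_\mu$, where

$$\nu_r=1+\theta(r-1),\qquad(\nu)_\mu=\prod_j\big(\nu-\theta(j-1)\big)_{\mu_j},$$

and $(a)_s=\Gamma(a+s)/\Gamma(a)$.

A polynomial of type $\mu$ in the corner $A$ is also of type $\mu$ in the full matrix $W^\dagger$, with the same Gaussian norm. With $\nu=\nu_N$, fact (b) gives

$$\langle|f(A)|^2\rangle=\|f\|_G^2/(\nu)_\mu .\tag{12}$$

Since $|\operatorname{Det}|=1$ on unitary matrices, fact (b) also gives, for $f\in\mathcal P_\mu$ on $V_r$,

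$$\|f\operatorname{Det}\|_G^2=\|f\|_G^2\prod_{j=1}^r\big[\mu_j+\theta(r-j)+1\big].\tag{13}$$

### B. Restriction to singular matrices

Let $g\in\mathcal P_\lambda$ and $a_j=\lambda_j+\theta(n-j)+1$. For integer $s\ge0$, Eqs. (12) and (13) yield

$$\big\langle|g|^2|\operatorname{Det}A|^{2s}\big\rangle=\frac{\|g\|_G^2}{(\nu)_\lambda}\prod_{j=1}^n\frac{(a_j)_s}{(a_j+\theta m)_s}.\tag{14}$$

The product is the $s$th moment of a product of independent $\mathrm{Beta}(a_j,\theta m)$ variables. Moments determine a measure on $[0,1]$, so Eq. (14) holds for all real $s>-a_n$.

Set $s=\varepsilon-1$. A pole at $\varepsilon=0$ appears only if $a_n=1$, that is, if $\lambda_n=0$. In that case

$$\lim_{\varepsilon\downarrow0}\varepsilon\big\langle|g|^2|\operatorname{Det}A|^{2\varepsilon-2}\big\rangle=\theta m\,\frac{\|g\|_G^2}{(\nu)_\lambda}\prod_{j<n}\frac{a_j-1+\theta m}{a_j-1}.\tag{15}$$

For $\lambda_n>0$ the limit is zero.

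Taking $g=1$ in Eq. (14) shows that the expression under the limit in Eq. (10) is at most $C\|X\|^2\sup|f|^2$ for $0<\varepsilon\le1$. The homogeneous expansion of $f$ converges uniformly on the closed ball. It is therefore enough to prove Theorem 3 for a polynomial $f=\sum_\mu f_\mu$, with $f_\mu\in\mathcal P_\mu$.

The derivatives $\partial_X\operatorname{Det}$ form the module $\mathcal P_\omega$ with $\omega=(1,\dots,1,0)$. The signature of any component $\mathcal P_\lambda$ of $\mathcal P_\mu\mathcal P_\omega$ is that of $\mathcal P_\mu$ plus a weight of $\mathcal P_\omega$. The entries of such a weight lie between zero and those of the weight of $\operatorname{Det}$. Hence each $\lambda_j-\mu_j$ is $0$ or $1$, and these differences sum to $n-1$. The condition $\lambda_n=0$ thus forces $\mu_n=0$ and $\lambda=\mu+\omega$. In particular, different $\mu$ do not interfere in Eq. (10).

Put $u_j=\mu_j+\theta(n-j)$. For $\lambda=\mu+\omega$ and $j<n$ we have $a_j=u_j+2$, and

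$$(\nu)_\lambda=(\nu)_\mu\prod_{j<n}(u_j+1+\theta m).$$

With $\Pi_\lambda$ the projection onto $\mathcal P_\lambda$, Eq. (15) becomes

$$Q(f,X)=\theta m\sum_{\mu:\ \mu_n=0}\frac{\|\Pi_{\mu+\omega}(f_\mu\,\partial_X\operatorname{Det})\|_G^2}{(\nu)_\mu\prod_{j<n}(u_j+1)}.\tag{16}$$

### C. Norm of the surviving component

Fix $\mu$ with $\mu_n=0$, and give $V_n$ the norm $(\operatorname{tr}XX^\dagger)^{1/2}$. The map

$$f\otimes X\mapsto\Pi_{\mu+\omega}(f\,\partial_X\operatorname{Det})$$

on $\mathcal P_\mu\otimes V_n$ is $K_n$-equivariant up to a character.

Let $c\in V_n$ be the projector on the last port, so that $\partial_c\operatorname{Det}=\operatorname{Det}_{n-1}$. The product of highest vectors $p_\mu\otimes c$ generates the Cartan component $\mathcal C$ of the tensor product, which has multiplicity one. By Schur's lemma, our map vanishes on $\mathcal C^\perp$ and is a multiple of an isometry on $\mathcal C$. We find the multiple on $p_\mu\otimes c$, using Eq. (13) with $r=n-1$:

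$$\|\Pi_{\mu+\omega}(f\,\partial_X\operatorname{Det})\|_G^2=\|\Pi_{\mathcal C}(f\otimes X)\|^2\prod_{j<n}(u_j+1-\theta).\tag{17}$$

The key step is to separate the two indices of $X$. Embed $V_n$ isometrically in $\mathcal E\otimes\mathcal E'$, where both factors are $\mathbb C^{kn}$. The image consists of the symmetric tensors for $\beta=1$ and of all tensors for $\beta=2$. For $\beta=4$ it consists of the antisymmetric tensors $Xs^y/\sqrt2$. The singular value decomposition reads

$$X=\sum_ix_i\,e_i\otimes e_i',\qquad|x_i|^2\le\|X\|^2/k,$$

with orthonormal bases $e_i$ and $e_i'$.

Let $\mathcal M$ be the Cartan component of $\mathcal P_\mu\otimes\mathcal E$. It is generated by the product of $p_\mu$ with the last coordinate vector. Because $\mu_n=0$, the polynomial $p_\mu$ is invariant under the group $\mathrm U(k)$ of the last port. So $\mathcal M$ contains $p_\mu\otimes e$ for every vector $e$ in that port. It follows that $p_\mu\otimes c\in\mathcal M\otimes\mathcal E'$, and hence $\mathcal C\subset\mathcal M\otimes\mathcal E'$. Therefore

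$$\|\Pi_{\mathcal C}(f\otimes X)\|^2\le\sum_i|x_i|^2\|\Pi_{\mathcal M}(f\otimes e_i)\|^2\le\frac{\|X\|^2}{k}\,\frac{\dim\mathcal M}{\dim\mathcal P_\mu}\,\|f\|_G^2 .\tag{18}$$

In the last step we used that the partial trace of $\Pi_{\mathcal M}$ over $\mathcal E$ is a scalar, again by Schur's lemma.

If $\kappa$ is the signature of $\mathcal P_\mu$, that of $\mathcal M$ is obtained by lowering the last entry from $0$ to $-1$. For $\beta=2$ this concerns the first factor only. Weyl's dimension formula gives

$$\frac{\dim\mathcal M}{\dim\mathcal P_\mu}=\prod_{i<kn}\frac{\kappa_i+kn-i+1}{\kappa_i+kn-i}=k\prod_{j<n}\frac{u_j+\theta}{u_j}.\tag{19}$$

For $\beta=4$, the factors with $i=2j-1$ and $i=2j$ telescope, and $i=2n-1$ supplies the factor $k=2$.

Combining Eqs. (12) and (16)–(19), we obtain

$$Q(f,X)\le\theta m\|X\|^2\sum_{\mu:\ \mu_n=0}\langle|f_\mu|^2\rangle\prod_{j<n}\left[1+\frac{\theta(1-\theta)}{u_j(u_j+1)}\right].\tag{20}$$

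Each bracket equals $1$ for $\beta=2$ and lies in $(0,1)$ for $\beta=4$. For $\beta=1$ the product is largest at $\mu=0$, where it equals

$$\prod_{l=1}^{n-1}\frac{(l+1)^2}{l(l+2)}=\frac{2n}{n+1}.$$

Since $\sum_\mu\langle|f_\mu|^2\rangle=\langle|f|^2\rangle$, Theorem 3 follows. ∎

For $f=1$ and $X=1$, both ends of Eq. (18) equal $n$. In this case Eq. (20) is an equality.

## V. Density of scattering poles in an arbitrary sample

### A. General result

**Theorem 4.** *For every sample with an ideal lead and a chaotic contact, as defined in Sec. II A, and at every point with $\eta>0$,*

$$\rho(E,\eta)\le c_\beta\,\frac M{4\pi\eta^2},\qquad c_1=\frac n{n+1},\quad c_2=1,\quad c_4=2 .\tag{21}$$

*None of these constants can be lowered, for any $n$ and any admissible $M$.*

*Proof of the bound.* Put $h(z)=\operatorname{Det}[B(z)-A]$. As $\varepsilon\downarrow0$, the function $(|h|^{2\varepsilon}-1)/\varepsilon$ decreases to $\ln|h|^2$. By monotone convergence and Eqs. (3) and (4),

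$$\rho=\frac k\pi\lim_{\varepsilon\downarrow0}\varepsilon\big\langle|h|^{2\varepsilon}\,|h'/h|^2\big\rangle\tag{22}$$

in the sense of distributions.

At a fixed $z$, apply the Möbius map that sends $B$ to zero, and define

$$\hat A=(1-BB^\dagger)^{-1/2}(A-B)(1-B^\dagger A)^{-1}(1-B^\dagger B)^{1/2},$$

$$X=(1-BB^\dagger)^{-1/2}B'(1-B^\dagger B)^{-1/2}.$$

The composition of this map with the function $B$ takes values in the unit ball and vanishes at $z$, with derivative $X$. The Schwarz lemma gives $\|X\|\le1/2\eta$.

The matrix $\hat A$ is the sample block of the Möbius image of $W^\dagger$ with parameter $0\oplus B$. That image is distributed by the Poisson kernel [18], which here depends on the sample block only. Explicitly, the law of $\hat A$ is the law of $A$ multiplied by $|f_B|^2$, where

$$f_B(A)=\frac{\det(1-BB^\dagger)^{\nu/2k}}{\det(1+B^\dagger A)^{\nu/k}},\qquad\langle|f_B|^2\rangle=1 .\tag{23}$$

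This function is holomorphic near the closed ball.

Writing $1-B^\dagger A=1-B^\dagger B-B^\dagger(A-B)$, we find

$$\hat A^{-1}=(1-B^\dagger B)^{1/2}(A-B)^{-1}(1-BB^\dagger)^{1/2}-B^\dagger .$$

Consequently,

$$-\frac{h'}h=\frac{\partial_X\operatorname{Det}\hat A}{\operatorname{Det}\hat A}+\operatorname{tr}B^\dagger X .$$

The last term is bounded and drops out of Eq. (22) by the triangle inequality. The ratio $|h|/|\operatorname{Det}\hat A|$ lies between $(1-\|B\|)^n$ and $2^n$, so its power $2\varepsilon$ tends to one. The limit in Eq. (22) therefore exists pointwise, with the locally uniform bound noted after Eq. (15). Hence $\rho$ is the continuous function

$$\rho=\frac k\pi\,Q(f_B,X).\tag{24}$$

Theorem 3 now gives Eq. (21) with $c_\beta=\theta\tau_\beta$. ∎

In terms of the lifetime $t=1/2\eta$, Eq. (21) says that a cell $dE\,dt$ holds on average at most $c_\beta M\,dE\,dt/2\pi$ resonances. Consider a stationary sample with $1/\Delta$ resonances per unit energy, and put $t_H=2\pi/\Delta$. The probability density of its lifetimes is at most $c_\beta M/t_H$. Comparison with a uniform distribution gives the lower bounds

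$$\overline t\ge\frac{t_H}{2c_\beta M},\qquad\operatorname{var}t\ge\frac{t_H^2}{12c_\beta^2M^2}.\tag{25}$$

It remains to show that the constants in Eq. (21) are optimal.

### B. Orthogonal class

Fix $z_0=E_0+i\eta_0$ and terminate every port by the same lossless single-level resonator:

$$B(z)=b(z)\,1,\qquad b(z)=\frac{z-z_0}{z-\bar z_0}.\tag{26}$$

At $z_0$ we have $f_B=1$ and $X=1/(2i\eta_0)$. Equation (20) is then an equality, and

$$\rho(z_0)=\frac n{n+1}\,\frac M{4\pi\eta_0^2}.$$

So $c_1$ is attained. Since $c_1<1$, the deficit found in Ref. [6] for the tail of a grain is present in every sample of our model, at every width.

### C. Symplectic class

For $n=1$ the product in Eq. (20) is empty. The sample (26) then gives $\rho(z_0)=2M/4\pi\eta_0^2$.

For $n>1$, terminate one port by $b(z)$ and the others by a constant $r\uparrow1$. In the limit, those $n-1$ ports are closed. Eliminating them by a Schur complement leaves a unitary element of $V_{m+1}$ with a $K_{m+1}$-invariant law, which is the circular ensemble. By Hurwitz's theorem and Fatou's lemma, any bound valid for all $r<1$ passes to this one-port system. Hence $c_4=2$ cannot be lowered for any $n$. The same argument applies to $c_2=1$, and completes the proof of Theorem 4.

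For comparison, the formula of Ref. [6] for a symplectic grain with $M=2$ exceeds Eq. (1) by a factor of about $1.38$ at $2\pi\eta/\Delta=5$.

### D. Large number of channels

**Corollary.** *Let $G\in V_n$ have the Gaussian weight $e^{-\operatorname{tr}GG^\dagger}$, and let $B_0\in V_n$ be arbitrary. The mean eigenvalue density of $G+B_0$, with Kramers pairs counted once, is at most $2n/\pi(n+1)$ for complex symmetric matrices and at most $1/\pi$ for self-dual matrices. Both constants are optimal for every $n$.*

*Proof.* By Eq. (12) and polarization, all moments of $\sqrt\nu A$ converge to those of $G$ as $m\to\infty$. Transfer Theorem 4 conformally to the disk $|w|<L=\sqrt\nu-\|B_0\|$, and take $B(w)=(w-B_0)/\sqrt\nu$. The eigenvalue density of $\sqrt\nu A+B_0$ is then at most

$$\frac{\theta m\tau_\beta}{\pi}\,\frac{L^2}{(L^2-|w|^2)^2}\longrightarrow\frac{\tau_\beta}\pi .$$

The number of eigenvalues in an open set is lower semicontinuous, so the bound holds for $G+B_0$.

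For $\beta=1$ the bound equals the density at $w=0$ for $B_0=0$, computed in Ref. [13]. For $\beta=4$, let $B_0$ be diagonal, with one zero block and the other entries tending to infinity. One eigenvalue pair then converges to a standard complex Gaussian variable, whose density at the origin is $1/\pi$. ∎

## VI. Summary and discussion

We have determined how far the tail (1) extends to arbitrary samples with an ideal lead and a chaotic contact. The table gives the results in units of that tail.

| | Orthogonal | Unitary | Symplectic |
|---|---|---|---|
| Supremum of the density over samples with $n$ ports, Eq. (21) | $n/(n+1)$ | $1$ | $2$ |
| Upper limit on logarithmic average, stationary samples, Eq. (7) | $1$ | $1$ | $1$ |
| Coefficients of $\mathcal N(\eta)$ realized by networks, Eq. (9) | all of $(0,1)$ | all of $(0,1)$ | all of $(0,1)$ |

The symmetry class fixes how densely poles can be packed near a given point. The growth of the absorptance, which depends on geometry, fixes how many broad resonances there are.

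Two questions remain open. First, the symplectic constant $2$ is optimal at a prescribed energy, but the best pointwise constant for stationary samples may be smaller. Second, we have not treated a barrier in the lead. With a barrier, the Poisson weight no longer depends on the sample block alone, and Theorem 3 does not apply.

## Appendix: Ward identities and proof of Theorem 1

Constants in this Appendix may depend on $M$, but not on $n$ or $B$.

### 1. Invariance of the measure

By $K_n$-invariance we may take $B$ diagonal and nonnegative. Put $Z=0\oplus B$ and $D=1-Z^2$, so that $\mathcal D=\operatorname{Tr}D$. Define

$$\Sigma=D^{1/2}(W^\dagger-Z)^{-1}D^{1/2},\qquad\xi=\operatorname{Tr}Z\Sigma .$$

Then $S=P\Sigma P$, where $P$ projects on the lead. Unitarity of $W$ gives

$$\Sigma^\dagger\Sigma=D+Z\Sigma+\Sigma^\dagger Z,$$

which says that $\Sigma-Z$ is unitary. Averaging over the phase of $W$ gives $\langle\Sigma\rangle=0$. We record the consequences:

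$$\|\Sigma\|\le2,\quad\|D+Z\Sigma^\dagger\|\le2,\quad P\Sigma^\dagger\Sigma P=P,\quad\operatorname{Tr}\Sigma^\dagger\Sigma=\mathcal D+2\operatorname{Re}\xi,\quad\langle\xi\rangle=0.\tag{A1}$$

In particular, $\mathcal D+\operatorname{Re}\xi\ge\mathcal D/2$.

Let $\sigma=1,0,-1$ for $\beta=1,2,4$. Write $\{X\}=X+X^R$ if $\sigma\ne0$, and $\{X\}=X$ otherwise. The variation

$$\delta W=\{aW\},\qquad\delta W^\dagger=-\{W^\dagger a\}$$

preserves the measure for anti-Hermitian $a$. It is complex-linear in $a$, so $\langle\delta\phi\rangle=0$ for every smooth $\phi$ and every complex $a$. For $a=D^{1/2}bD^{1/2}$ it reads

$$\delta_b\Sigma=\{(D+\Sigma Z)b\Sigma\},\qquad\delta_b\Sigma^\dagger=-\{\Sigma^\dagger b(D+Z\Sigma^\dagger)\}.\tag{A2}$$

We sum over all matrix units $b$ with the rules

$$\sum_b\operatorname{Tr}(b^\dagger X)\operatorname{Tr}(bY)=\operatorname{Tr}XY,$$

$$\sum_b\operatorname{Tr}b^\dagger XbY=\operatorname{Tr}X\operatorname{Tr}Y,\qquad\sum_b\operatorname{Tr}b^\dagger Xb^RY=\sigma\operatorname{Tr}XY^R .$$

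### 2. Two identities

First take $\phi=\bar\xi\operatorname{Tr}b^\dagger\Sigma Z$. Summing over $b$ gives

$$\big\langle(\mathcal D+\xi)|\xi|^2\big\rangle=-\sigma\big\langle\bar\xi\operatorname{Tr}\Sigma Z(D+\Sigma Z)\big\rangle+(1+|\sigma|)\big\langle\operatorname{Tr}\Sigma Z(D+Z\Sigma^\dagger)Z\Sigma^\dagger\big\rangle .$$

Taking real parts and using Eq. (A1), we obtain

$$\tfrac12\mathcal D\langle|\xi|^2\rangle\le3\mathcal D\langle|\xi|\rangle+2\langle|\xi|^2\rangle+4\mathcal D .$$

Hence

$$\langle|\xi|^2\rangle\le C\qquad\text{for }\mathcal D\ge8 .\tag{A3}$$

Next take $\phi=\operatorname{Tr}b^\dagger g\Sigma^\dagger$, where $g(S,S^\dagger)$ is a smooth matrix supported on the lead block. Let $\partial g[\cdot]$ and $\bar\partial g[\cdot]$ be its differentials in $S$ and $S^\dagger$.

The terms in which $g$ is varied add up to $\sum_{i,j}(\delta_bg)_{ij}$, evaluated at $b=e_{ij}\Sigma^\dagger$. Here $e_{ij}$ are the matrix units of the lead. For this $b$, Eqs. (A1) and (A2) give

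$$\delta_bS=\{e_{ij}\},\qquad\delta_bS^\dagger=-\{S^\dagger e_{ij}\Theta\},\qquad\Theta=P\Sigma^\dagger(D+Z\Sigma^\dagger)P,$$

with $\|\Theta\|\le4$. Adding the terms in which $\Sigma^\dagger$ is varied, we find

$$\big\langle(\mathcal D+\bar\xi)\operatorname{Tr}S^\dagger g\big\rangle=\Big\langle\sum_{i,j}\partial g_{ij}\big[\{e_{ij}\}\big]-\sum_{i,j}\bar\partial g_{ij}\big[\{S^\dagger e_{ij}\Theta\}\big]-\sigma\operatorname{Tr}g\Theta\Big\rangle .\tag{A4}$$

### 3. Uniform integrability

Put $Y=\sqrt{\mathcal D}\,S$. The choice $g=S$ in Eq. (A4) gives

$$\langle\operatorname{Tr}Y^\dagger Y\rangle\le C.\tag{A5}$$

To control small singular values, take $g=SH$ with $H=(S^\dagger S+\varepsilon)^{-1}$. Then

$$\partial g[x]=\varepsilon(SS^\dagger+\varepsilon)^{-1}xH,\qquad\bar\partial g[x]=-gxg .$$

The first sum in Eq. (A4) equals

$$\varepsilon\big[(\operatorname{Tr}H)^2+\sigma\operatorname{Tr}H^2\big]\ge\tfrac12\varepsilon(\operatorname{Tr}H)^2 .$$

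For $\sigma=-1$ this inequality uses the double degeneracy of the singular values. If $\lambda$ is the smallest eigenvalue of $S^\dagger S$, the sum is at least $1/8\varepsilon$ on the event $\lambda\le\varepsilon$.

The other two terms on the right are $O(\varepsilon^{-1/2})$, because $\|g\|\le\varepsilon^{-1/2}$ and $\|gS^\dagger\|,\|S^\dagger g\|\le1$. The real part of the left side is at most $M\mathcal D$, because $0\le\operatorname{Tr}S^\dagger g\le M$ and $\mathcal D+\operatorname{Re}\xi$ is positive with mean $\mathcal D$. Setting $\varepsilon=u/\mathcal D$ and using $\mathcal D\ge1$, we obtain

$$\operatorname{Prob}(\mathcal D\lambda\le u)\le C\sqrt u,\qquad0<u\le1 .\tag{A6}$$

By Eqs. (A5) and (A6), $\ln\det Y^\dagger Y$ has a uniformly bounded second moment. Its mean is $\Phi+M\ln\mathcal D$, which proves the first part of Theorem 1.

### 4. Gaussian limit

Fix $J\in V_m$ and put $\phi_t=\exp(2it\operatorname{Re}\operatorname{Tr}J^\dagger Y)$. Insert $g=J\phi_t$ in Eq. (A4) and divide by $\sqrt{\mathcal D}$. Equations (A3) and (A5) give, locally uniformly in real $t$,

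$$\langle\phi_t\operatorname{Tr}Y^\dagger J\rangle=itv\langle\phi_t\rangle+O(\mathcal D^{-1/2}),\qquad v=(1+|\sigma|)\operatorname{Tr}J^\dagger J .$$

Combining this relation with its complex conjugate at $-t$, we find

$$\partial_t\langle\phi_t\rangle=-2tv\langle\phi_t\rangle+O(\mathcal D^{-1/2}).$$

Thus $\langle\phi_1\rangle\to e^{-v}$ along any sequence of samples with $\mathcal D\to\infty$. So $Y$ converges in law to a fixed nondegenerate Gaussian matrix in $V_m$. The second-moment bound above makes $\langle\ln\det Y^\dagger Y\rangle$ converge to its Gaussian value. This completes the proof. ∎
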